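\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark. }}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exactly Tight Information-Theoretic Generalization Error Bound for Regularized Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

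\begin{abstract}
Zhou, Tian, and Liu gave an individual-sample KL divergence bound that equals the true generalization error in the quadratic Gaussian location problem. We condition their bound on side information that is independent of the individual sample, and determine the optimal value of the result. For every algorithm with finite individual-sample mutual information, this value is the true generalization error plus an explicit gap. The gap vanishes if and only if the output minimizes the loss on the sample plus a random regularizer independent of that sample. The optimized bound is therefore exactly tight for all regularized empirical risk minimizers and Gibbs algorithms with finite information. The data distribution is arbitrary, and the loss need only be continuous with an integrable envelope. The side information cannot be dropped. For the mean of $n\ge3$ scalar samples, the original bound with its best reference distribution is exactly tight only for Gaussian data, and for one fixed bounded distribution it is at least $n^{-1/2-o(1)}$, while the true error is $2\sigma^2/n$. Finally, a quantized form of the new bound stays exactly tight when the mutual information is infinite.
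\end{abstract}

\section{Introduction}

Information-theoretic bounds control the generalization error of an algorithm through the dependence between its output and the training data \cite{russo,xu,bu,steinke}. A basic question is how much such a bound must lose. Zhou, Tian, and Liu \cite{zhou} showed that nothing is lost in the quadratic Gaussian location problem. Their bound compares the distribution of the output, given one sample, with a reference distribution. It holds with equality because a translate of a Gaussian distribution is also an exponential tilt of it.

This coincidence is fragile. For Gaussian vectors, \cite{zhou} already needs a second theorem based on a decomposition of the loss. We show below that for the scalar sample mean with $n\geq 3$, every non-Gaussian distribution makes the bound loose, whatever the reference distribution. The loss can be a factor of nearly $\sqrt n$, even for bounded data.

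In this work, we show that exact tightness can be had without Gaussian data, a quadratic loss, or a linear algorithm. We condition the bound on side information independent of the individual sample. Conditioning of this kind is a known device \cite{negrea,hafez}, and the validity of the conditioned inequality is immediate. Our main result is its exact value after optimization:
\[
\text{optimized bound}=\text{true generalization error}+\frac1n\sum_{i=1}^n\Delta_i .
\]
Here $\Delta_i$ is the least expected amount by which the output fails to minimize the loss on the $i$-th sample plus a random regularizer independent of that sample. For a regularized empirical risk minimizer, the other samples supply such a regularizer, and so $\Delta_i=0$. Conversely, $\Delta_i=0$ forces a representation of this form. The formula also shows that the optimized bound is never worse than the individual-sample Wasserstein bound or the uniform stability bound.

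Section \ref{sec:pre} sets up the problem and reviews earlier bounds. Section \ref{sec:new} contains the main theorem. Section \ref{sec:quad} returns to the quadratic location problem and separates the new bound from that of \cite{zhou}. Section \ref{sec:ext} treats infinite mutual information, and Section \ref{sec:con} concludes. Two technical proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Generalization Error}

The samples $Z_{[n]}=(Z_1,\ldots,Z_n)$ are i.i.d.\ with distribution $\xi$ on $\Zc$, and an algorithm $P_{W|Z_{[n]}}$ outputs $W\in\Wc$. For a loss $\ell:\Wc\times\Zc\to\Rb$, put
\[
L_\xi(w)=\Eb[\ell(w,Z_1)],\qquad F(w,z)=L_\xi(w)-\ell(w,z),\qquad g_i=\Eb[F(W,Z_i)].
\]
The expected generalization error is $\gen(\xi,P_{W|Z_{[n]}})=\frac1n\sum_{i=1}^n g_i$.

\medskip\noindent\textbf{Standing assumption.} The spaces $\Wc$ and $\Zc$ are Polish, $\ell$ is continuous, and $|\ell(w,z)|\le a_0(w)+b_0(z)$, where $a_0\ge0$ is continuous, $b_0\geq 0$ is Borel and finite, and $\Eb[a_0(W)+b_0(Z_1)]<\infty$.

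\medskip
This covers bounded continuous losses, and the quadratic loss under finite second moments. When $\Wc$ is countable, continuity is no restriction, since the topologies can be refined to make any Borel loss continuous \cite[Theorem 13.11]{kechris}. By dominated convergence, $L_\xi$ and $F$ are continuous. Moreover,
\begin{align}
|F(w,z)|\le a(w)+b(z),\qquad\text{where } a=2a_0,\quad b=b_0+\Eb[b_0(Z_1)].\label{eq:env}
\end{align}

\subsection{Change of Measure and the Poisson Representation}

Suppose that $f$ is $P$-integrable and $\int e^f\dm Q<\infty$, and let $Q'$ be the distribution proportional to $e^fQ$. Then
\begin{align}
\KL(P\|Q)+\ln\int e^f\dm Q-\int f\,\dm P=\KL(P\|Q')\ \ge 0.\label{eq:DV}
\end{align}
This is the Donsker--Varadhan inequality together with its remainder.

We also use the following fact, which underlies the Poisson functional representation \cite{lielgamal}, \cite[Sections II and VII]{lianantharam} and the continuous Gumbel-max trick \cite{maddison}.

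\begin{lemma}[\cite{lielgamal,lianantharam}]\label{lem:poisson}
Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $Q$, and let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Let $f\ge0$ satisfy $c=\int f\,\dm Q\in(0,\infty)$. Then $\min_k\tau_k/f(X_k)$ is almost surely attained at a unique index $k^*$. The minimum is exponentially distributed with rate $c$, and $X_{k^*}$ has distribution $fQ/c$.
\end{lemma}

\subsection{Regularized Empirical Risk Minimization}

We call an algorithm a \emph{regularized empirical risk minimizer} if, almost surely,
\begin{align}
W\in\argmin_{w\in\Wc}\Big\{\sum_{j=1}^n\alpha_j\ell(w,Z_j)+\rho(w,U)\Big\}\quad\text{and}\quad\rho(W,U)<\infty.\label{eq:erm}
\end{align}
Here $\alpha_j>0$, the variable $U$ is independent of $Z_{[n]}$, and $\rho$ is Borel with values in $(-\infty,\infty]$. No convexity is assumed, and ties may be broken arbitrarily. Besides plain, constrained, and penalized minimization, the class contains the following two families.
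\begin{itemize}
\item \emph{Noisy weighted averages.} Let $\ell(w,z)=\|w-z\|_A^2=(w-z)^\top A(w-z)$ on $\Rb^d$, with $A$ positive definite, and let $\sum_j\alpha_j=1$. For independent noise $N$, the output $W=\sum_j\alpha_jZ_j+N$ satisfies \eqref{eq:erm} with $\rho(w,N)=-2N^\top Aw$. The problems in \cite{zhou} are those with Gaussian $\xi$ and $N$. Zero weights are also allowed there, but such a sample is independent of $W$ and contributes zero to both the error and the optimized bound below.
\item \emph{Gibbs algorithms.} Let $P_{W|Z_{[n]}}(\dm w)\propto\exp(-\sum_j\alpha_j\ell(w,Z_j))\pi(\dm w)$ for a prior distribution $\pi$. By Lemma \ref{lem:poisson} with $Q=\pi$, this kernel is realized by \eqref{eq:erm} with $U=(X_k,\tau_k)_{k\geq1}$ and $\rho(w,U)=\inf\{\ln\tau_k:X_k=w\}$, where $\inf\emptyset=\infty$.
\end{itemize}

\subsection{Existing Generalization Error Bounds}

Bu, Zou, and Veeravalli \cite{bu} replaced the mutual information $I(W;Z_{[n]})$ of \cite{xu} by the individual terms $I(W;Z_i)$. Building on this, \cite[Theorem 1]{zhou} states that for any distributions $Q^i$ on $\Wc$,
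\begin{align}
\gen(\xi,P_{W|Z_{[n]}})\le\frac1n\sum_{i=1}^n\Eb\left[\inf_{\lambda>0}\frac{\KL(P_{W|Z_i}\|Q^i)+\Lambda_{Z_i,Q^i}(\lambda)}{\lambda}\right],\label{eq:ztl}
\end{align}
where
\[
\Lambda_{z,Q}(\lambda)=\ln\int e^{\lambda F(w,z)}Q(\dm w)-\lambda\int F(w,z)Q(\dm w)\in[0,\infty].
\]
Equality in the scalar Gaussian problem is proved there for the weaker form in which the infimum is outside the expectation \cite[Corollary 1]{zhou}.

Several other exact results are known. Masiha, Gohari, and Yassaee \cite{masiha} match the error of isotropic Gaussian mean estimation with a rate-distortion bound, and Wu et al.\ \cite{wu} study tightness in the Gaussian problem as well. Aminian et al.\ \cite{aminian} express the error of the Gibbs algorithm as a symmetrized KL information, through an identity specific to that algorithm. Dong et al.\ \cite{dong} obtain exactly tight bounds for general algorithms and bounded losses by measuring the information in binarized loss values. Their result and ours are not comparable: our divergences, like those in \eqref{eq:ztl}, are between distributions of the hypothesis, and our losses may be unbounded.

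References that depend on the other training samples were used by Negrea et al.\ \cite{negrea}, and conditioning was developed as a general technique in \cite{hafez}. Other refinements use Wasserstein distances \cite{rodriguez}, convex duality \cite{lugosi}, and sharper conditional information or change of measure inequalities \cite{lu,liu}. To our knowledge, the optimal value of a conditioned KL bound has not been determined before.

\section{A New Exactly Tight Generalization Error Bound}\label{sec:new}

\emph{Side information} for the $i$-th sample is a random element $T$ of a standard Borel space that is jointly distributed with $(W,Z_i)$ and independent of $Z_i$. Only the distribution of $(W,Z_i,T)$ matters, so the probability space may be enlarged to define $T$. A \emph{reference} is a kernel $t\mapsto Q_t$ to $\Wc$ with $\Eb\int|F(w,Z_i)|Q_T(\dm w)<\infty$. This integrability is also implicit in \eqref{eq:ztl}. Define
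\begin{gather*}
\Psi_i(\lambda)=\frac{\KL(P_{W|Z_i,T}\|Q_T)+\Lambda_{Z_i,Q_T}(\lambda)}{\lambda},\\
B_i(T,Q)=\Eb\Big[\inf_{\lambda>0}\Psi_i(\lambda)\Big],\qquad
\overline B_i(T,Q)=\inf_{\lambda>0}\Eb[\Psi_i(\lambda)],\qquad
\overline B_i^*=\inf_{T,Q}\overline B_i(T,Q).
\end{gather*}
For constant $T$, the quantities $B_i$ and $\overline B_i$ are the summands in Theorem 1 and Corollary 1 of \cite{zhou}, respectively.

A \emph{regularizer} for the $i$-th sample consists of side information $T$ and a Borel function $r(w,t)\in(-\infty,\infty]$ with $r(W,T)<\infty$ almost surely. The \emph{optimization gap} is
\begin{align}
\Delta_i=\inf_{T,r}\Eb\Big[\ell(W,Z_i)+r(W,T)-\inf_{w\in\Wc}\{\ell(w,Z_i)+r(w,T)\}\Big].\label{eq:gap}
\end{align}
The inner infimum is universally measurable and the integrand is nonnegative, so the expectation is defined. The choice $r=a_0$ shows that $\Delta_i<\infty$.

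\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For any side information $T_i$ and references $Q^i$, $i=1,\ldots,n$,
\begin{align}
\gen(\xi,P_{W|Z_{[n]}})\le\frac1n\sum_{i=1}^nB_i(T_i,Q^i)\le\frac1n\sum_{i=1}^n\overline B_i(T_i,Q^i).\label{eq:new}
\end{align}
\item If $I(W;Z_i)<\infty$, then
\begin{align}
\overline B_i^*=g_i+\Delta_i,\label{eq:value}
\end{align}
and the infimum may be restricted to side information with finitely many values. If $I(W;Z_i)=\infty$, then $\overline B_i^*=\infty$.
\item $\Delta_i=0$ if and only if some regularizer $(T,r)$ satisfies $W\in\argmin_w\{\ell(w,Z_i)+r(w,T)\}$ almost surely.
\end{enumerate}
\end{theorem}

The proof converts regularizers into references by a low-temperature limit, and references into regularizers by the Poisson representation. The first step is modeled on the passage from entropic to ordinary optimal transport \cite{leonard}. The second is related to the description of entropy through Gumbel perturbations in discrete choice theory \cite{galichon}.

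It is convenient to write $u=L_\xi+r$ and
\[
u^F(z,t)=\sup_w\{F(w,z)-u(w,t)\},\qquad V(T,u)=\Eb[u(W,T)+u^F(Z_i,T)].
\]
The integrand of $V$ is $F(W,Z_i)$ plus the integrand in \eqref{eq:gap}. Hence
\begin{align}
g_i+\Delta_i=\inf_{T,u}V(T,u).\label{eq:V}
\end{align}
The next lemma, proved in Appendix \ref{app:finite}, reduces any regularizer to one with finitely many values. This reduction is needed because conditioning on all the other samples can make the divergence infinite.

\begin{lemma}\label{lem:finite}
Suppose that $V(T,u)<\infty$ and $\delta>0$. There are a finite-valued function $T'$ of $T$ and bounded continuous functions $s_t$ such that $u'(w,t)=a(w)+s_t(w)$ satisfies $V(T',u')\le V(T,u)+\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $i$ and write $Z=Z_i$. Since $T$ is independent of $Z$ and $\int F(w,z)\xi(\dm z)=0$, Fubini's theorem gives
\begin{align}
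\Eb\int F(w,Z)Q_T(\dm w)=0.\label{eq:center}
\end{align}

\emph{Validity.} By \eqref{eq:DV}, almost surely $\Eb[F(W,Z)|Z,T]-\int F(w,Z)Q_T(\dm w)\le\Psi_i(\lambda)$ for all $\lambda>0$. Take the infimum and then the expectation. By \eqref{eq:center}, $g_i\le B_i(T,Q)\le\overline B_i(T,Q)$, which proves part 1. Also,
\[
\Eb[\KL(P_{W|Z,T}\|Q_T)]\ge I(W;Z|T)=I(W,T;Z)\ge I(W;Z),
\]
which proves the last statement of part 2.

\emph{From regularizers to references.} Let $T$ take $K$ values, and let $u$ be real-valued and bounded below, with $\Eb[u(W,T)]<\infty$. For $\lambda>0$, put
\[
Q_t(\dm w)=C_t^{-1}e^{-\lambda u(w,t)}P_{W|T=t}(\dm w),
\]
where $C_t$ is the normalizing constant. The density is bounded, so $Q$ is a reference by \eqref{eq:env}. We have
\begin{align*}
\Eb[\KL(P_{W|Z,T}\|Q_T)]&=I(W;Z|T)+\lambda\Eb[u(W,T)]+\Eb[\ln C_T],\\
\Eb[\Lambda_{Z,Q_T}(\lambda)]&=\Eb\Big[\ln\int e^{\lambda(F(w,Z)-u(w,T))}P_{W|T}(\dm w)\Big]-\Eb[\ln C_T],
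\end{align*}
where the second line uses \eqref{eq:center}. Adding the two lines gives
\begin{align}
\Eb[\Psi_i(\lambda)]&=\frac{I(W;Z|T)}{\lambda}+\Eb[u(W,T)]+\frac1\lambda\Eb\Big[\ln\int e^{\lambda(F(w,Z)-u(w,T))}P_{W|T}(\dm w)\Big]\label{eq:MI}\\
&\le V(T,u)+\frac{I(W;Z)+\ln K}{\lambda}.\label{eq:cold}
\end{align}
The last step uses $F-u\le u^F$ and $I(W;Z|T)=I(W;Z)+I(T;Z|W)\le I(W;Z)+\ln K$. By \eqref{eq:V} and Lemma \ref{lem:finite}, we may choose such a pair $(T,u)$ with $V(T,u)$ arbitrarily close to $g_i+\Delta_i$. If $I(W;Z)<\infty$, letting $\lambda\to\infty$ gives $\overline B_i^*\le g_i+\Delta_i$, with finite-valued side information.

\emph{From references to regularizers.} Take any $T$, $Q$, and $\lambda$ with $\Eb[\Psi_i(\lambda)]<\infty$. For almost all $(z,t)$, the distribution $P_{W|Z=z,T=t}$ has a density $p_{z,t}$ with respect to $Q_t$, which we choose to be jointly measurable. Given $(Z,T)$, generate $(X_k,\tau_k)_{k\geq1}$ as in Lemma \ref{lem:poisson} from $Q_T$. Then $T'=(T,(X_k,\tau_k)_{k\geq1})$ is independent of $Z$.

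Let $k^*$ minimize $\tau_k/p_{Z,T}(X_k)$. The triple $(X_{k^*},Z,T)$ has the distribution of $(W,Z,T)$, so we may take $W=X_{k^*}$. Define
\[
u(w,T')=\lambda^{-1}\inf\{\ln\tau_k:X_k=w\}.
\]
The logarithm of an exponential variable of rate $c$ has mean $-\gamma-\ln c$, where $\gamma$ is Euler's constant. Lemma \ref{lem:poisson} with $f=p_{Z,T}$ therefore gives
\[
\lambda\Eb[u(W,T')|Z,T]\le\Eb\Big[\ln\frac{\tau_{k^*}}{p_{Z,T}(W)}+\ln p_{Z,T}(W)\,\Big|\,Z,T\Big]=-\gamma+\KL(P_{W|Z,T}\|Q_T).
\]
The same lemma with $f=e^{\lambda F(\cdot,Z)}$ gives
\[
\lambda\Eb[u^F(Z,T')|Z,T]=-\Eb\Big[\ln\min_k\frac{\tau_k}{e^{\lambda F(X_k,Z)}}\,\Big|\,Z,T\Big]=\gamma+\ln\int e^{\lambda F(w,Z)}Q_T(\dm w).
\]
Adding these relations and using \eqref{eq:center}, we obtain $V(T',u)\le\Eb[\Psi_i(\lambda)]$. By \eqref{eq:V}, $g_i+\Delta_i\le\overline B_i^*$, which completes part 2.

The ``if'' direction of part 3 follows from \eqref{eq:gap}. The other direction is proved in Appendix \ref{app:zero}.
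\end{proof}

\begin{corollary}\label{cor:erm}
For a regularized empirical risk minimizer with $I(W;Z_i)<\infty$ for all $i$,
\[
\gen(\xi,P_{W|Z_{[n]}})=\frac1n\sum_{i=1}^n\inf_{T,Q}B_i(T,Q)=\frac1n\sum_{i=1}^n\overline B_i^*.
\]
If instead $W$ minimizes the objective in \eqref{eq:erm} up to an expected error $\epsilon$, and $I(W;Z_i)<\infty$, then $\overline B_i^*\le g_i+\epsilon/\alpha_i$.
\end{corollary}
\begin{proof}
In \eqref{eq:gap}, take $T=(U,(Z_j)_{j\ne i})$ and $r(w,T)=\alpha_i^{-1}\big(\sum_{j\ne i}\alpha_j\ell(w,Z_j)+\rho(w,U)\big)$.
\end{proof}

The next consequence applies to algorithms that need not minimize anything.

\begin{corollary}\label{cor:stab}
Suppose that $I(W;Z_i)<\infty$. Let $W'$ have the distribution of $W$ and be independent of $Z_i$, with an otherwise arbitrary coupling. Then
\[
\overline B_i^*\le\Eb\Big[\sup_z\{\ell(W',z)-\ell(W,z)\}\Big].
\]
\end{corollary}
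\begin{proof}
Assume that the right side is finite. Take $T=W'$ and $r(w,W')=\sup_z\{\ell(W',z)-\ell(w,z)\}$. Then $\ell(w,Z_i)+r(w,W')\ge\ell(W',Z_i)$ for all $w$, so
\[
\Delta_i\le\Eb[\ell(W,Z_i)-\ell(W',Z_i)+r(W,W')]=-g_i+\Eb[r(W,W')].\qedhere
\]
\end{proof}

For a loss that is $G$-Lipschitz in $w$, an optimal coupling given $Z_i$ yields $\overline B_i^*\le G\,\Eb[\mathbb W_1(P_{W|Z_i},P_W)]$, where $\mathbb W_1$ is the Wasserstein distance. The right side is the summand in \cite[Theorem 1]{rodriguez}. For a deterministic algorithm, we can instead let $W'$ be the output after $Z_i$ is resampled. This shows that $\overline B_i^*$ is at most the replace-one uniform stability constant \cite{bousquet}.

\rem The expression \eqref{eq:MI} involves the algorithm only through $P_{W,T}$ and the number $I(W;Z_i|T)$. Exact tightness thus holds for a mutual information bound as well. As in \cite{zhou}, the best reference depends on $\xi$ and on the algorithm, so the theorem describes the power of the method and does not give a certificate computable from data. The infimum need not be attained, and our general construction approaches it with $\lambda\to\infty$. For a Gibbs algorithm it is attained by $T=(Z_j)_{j\neq i}$, $\lambda=\alpha_i$, and
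\[
Q_T(\dm w)\propto\exp\Big(-\alpha_iL_\xi(w)-\sum_{j\ne i}\alpha_j\ell(w,Z_j)\Big)\pi(\dm w),
\]
whenever this defines a reference, because the remainder in \eqref{eq:DV} is then zero. This choice is a one-sample analogue of Catoni's localized prior \cite{catoni}.

\section{The Quadratic Location Problem Revisited}\label{sec:quad}

Let $\ell(w,z)=\|w-z\|_A^2$ and $W=\sum_j\alpha_jZ_j+N$ as in Section \ref{sec:pre}. Now $\xi$ is any distribution with mean $\mu$ and covariance $\Sigma$, and $N$ has a finite second moment. We have
\begin{align}
F(w,z)=2(z-\mu)^\top A(w-\mu)+\Tr(A\Sigma)-\|z-\mu\|_A^2,\qquad g_i=2\alpha_i\Tr(A\Sigma).\label{eq:Fquad}
\end{align}

\subsection{Exactly Tight Bounds for Arbitrary Data Distributions}

Corollary \ref{cor:erm} applies to this problem, and the side information can be made explicit. Write $W=\alpha_iZ_i+R_i$, so that $R_i$ is independent of $Z_i$.

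Suppose first that $R_i$ has an independent nondegenerate Gaussian summand. This holds for every $\xi$ if $N$ is a nondegenerate Gaussian, and for every $N$ if $\xi$ is a nondegenerate Gaussian and $n\ge2$. For a small enough $v>0$, we can split $R_i=T+N'$, where $N'\sim\mathcal N(0,vA^{-1})$ and $T,N',Z_i$ are independent. With $Q_t=\mathcal N(\alpha_i\mu+t,vA^{-1})$,
\[
\KL(P_{W|Z_i,T}\|Q_T)=\frac{\alpha_i^2}{2v}\|Z_i-\mu\|_A^2,\qquad\Lambda_{Z_i,Q_T}(\lambda)=2\lambda^2v\|Z_i-\mu\|_A^2.
\]
At $\lambda=\alpha_i/(2v)$ we get $\Eb[\Psi_i(\lambda)]=g_i$, so \eqref{eq:new} holds with equality. In particular, the vector Gaussian problem needs no decomposition of the loss.

In general, let $T$ be a $K$-point quantization of $R_i$, and put $u(w,t)=\|w-t-\alpha_i\mu\|_A^2/\alpha_i$. Completing the square gives $F(w,z)-u(w,t)=u^F(z,t)-\|w-t-\alpha_iz\|_A^2/\alpha_i$. Hence \eqref{eq:cold} becomes
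\begin{align}
\Eb[\Psi_i(\lambda)]\le g_i+\frac{\Eb\|R_i-T\|_A^2}{\alpha_i}+\frac{I(W;Z_i)+\ln K}{\lambda}.\label{eq:quant}
\end{align}
For example, take $A=1$ and the sample mean of discrete data in $[-1,1]$ with variance $\sigma^2$ and entropy $H(Z_1)$. A uniform quantizer with $K=n^2$, together with $\lambda=n^3$, makes the bound at most
\begin{align}
\frac{2\sigma^2}{n}+\frac{1+H(Z_1)+2\ln n}{n^3}.\label{eq:explicit}
\end{align}

\subsection{Looseness of Bounds without Side Information}

We now show that no choice of reference in \eqref{eq:ztl} can replace the side information.

\begin{theorem}\label{thm:loose}
Let $\ell(w,z)=(w-z)^2$ on $\Rb$ and $W=\frac1n\sum_jZ_j$, and let $\xi$ have variance $\sigma^2\in(0,\infty)$. Let $B^0_n$ be the infimum of the right side of \eqref{eq:ztl} over all references.
\begin{enumerate}
\item For each $n\ge3$, $B_n^0=2\sigma^2/n$ if and only if $\xi$ is Gaussian.
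\item There are a discrete distribution $\xi$ on $[-1,1]$ with finite entropy and a constant $c>0$ such that $B^0_n\ge c/(\sqrt n\ln^4n)$ for all large $n$. For this $\xi$, the new bound satisfies $\overline B_i^*=2\sigma^2/n$ for all $n$ and $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry we consider only $i=1$, and by translation we assume $\mu=0$. Put $R=\frac1n\sum_{j\ge2}Z_j$, and let $P_z$ be the distribution of $z/n+R$.

\emph{A lower bound for all references.} Let $Q^\theta\propto e^{\theta w}Q(\dm w)$. For $z\ne0$, put $e(z)=\inf_\theta\KL(P_z\|Q^\theta)/|\theta|$, where $\theta$ ranges over the values with $\theta z>0$ for which $Q^\theta$ exists. Put $e(0)=0$. Equations \eqref{eq:DV}, \eqref{eq:center}, and \eqref{eq:Fquad}, with $\theta=2\lambda z$, show that the summand in \eqref{eq:ztl} is at least $2\sigma^2/n+2\Eb[|Z_1|e(Z_1)]$.

Fix $z>0>z'$, and put $M=P_z+P_{z'}$ and $\eta=\dm P_z/\dm M$. Let $\kl$ be the binary KL divergence and $\psi(y)=1/(1+e^{-y})$. Define
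\[
\Phi(s,\beta)=\int\kl\big(\eta(w)\,\|\,\psi(sw+\beta)\big)M(\dm w),\qquad\kappa(z,z')=\inf_{s>0,\ \beta\in\Rb}\frac{\Phi(s,\beta)}{s}.
\]
Let $\theta>0>\theta'$ and $s=\theta-\theta'$. If a fair bit selects $P_z$ or $P_{z'}$, its posterior given $w$ is $\eta(w)$. If it selects $Q^\theta$ or $Q^{\theta'}$, its posterior is $\psi(sw+\beta)$ for some $\beta$. The chain rule for these two joint distributions gives
\[
\KL(P_z\|Q^\theta)+\KL(P_{z'}\|Q^{\theta'})\ge\Phi(s,\beta).
\]
Since $s\ge\max(|\theta|,|\theta'|)$, it follows that $e(z)+e(z')\ge\kappa(z,z')$. Multiply by $z|z'|$ and integrate. With $m=\Eb[(Z_1)_+]=\Eb[(Z_1)_-]>0$, we obtain
\begin{align}
B_n^0\ge\frac{2\sigma^2}{n}+\frac2m\iint_{z>0>z'}z|z'|\,\kappa(z,z')\,\xi(\dm z)\xi(\dm z').\label{eq:pairs}
\end{align}

\emph{Part 1.} Equality for Gaussian data is proved in \cite{zhou}. Conversely, suppose that equality holds. By \eqref{eq:pairs}, $\kappa(z,z')=0$ for almost all pairs $z>0>z'$. Fix such a pair in the support of $\xi$. Since $\ln(1+e^y)\ge y_+$ and the binary entropy is at most $\ln2$,
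\begin{align}
\Phi(s,\beta)+2\ln2\ge\int(sw+\beta)_-P_z(\dm w)+\int(sw+\beta)_+P_{z'}(\dm w)=sD(-\beta/s),\label{eq:hinge}
\end{align}
where $D(x)=\Eb[(x-z/n-R)_++(R+z'/n-x)_+]$.

The function $D$ is continuous and tends to infinity as $|x|\to\infty$. A zero of $D$ would confine $R$ to an interval of length $(z-z')/n$. This is impossible for $n\geq3$, because the support of $R$ contains $(n-1)z/n$ and $(n-1)z'/n$. Thus $\inf D>0$.

Take a sequence with $\Phi(s_k,\beta_k)/s_k\to0$. By \eqref{eq:hinge}, $s_k$ is bounded. Hence $\Phi(s_k,\beta_k)\to0$, and \eqref{eq:hinge} shows that $\beta_k$ is bounded too. The function $\Phi$ is continuous on $\Rb^2$ because $M$ has a first moment. It therefore vanishes at some $(s,\beta)$ with $s\geq 0$, which means that $\dm P_z=e^{sw+\beta}\dm P_{z'}$. As $P_z\ne P_{z'}$, we have $s>0$.

Put $\varphi(y)=\ln\Eb[e^{yZ_1}]\in(-\infty,\infty]$, $q=n-1\ge2$, and $\theta=s/n$. Integrating $e^{nyw}$ against both sides gives
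\[
q\varphi(y+\theta)=q\varphi(y)+y(z-z')-\beta-\theta z',\qquad y\in\Rb.
\]
So $\varphi$ is finite on $\theta\mathbb Z$, and hence on $\Rb$ by convexity. It is then smooth, and $\varphi'$ is strictly increasing. Consider the additive group
\[
\Gc=\{t\in\Rb:\text{there is a }\theta_t\text{ with }\varphi'(y+\theta_t)=\varphi'(y)+t\text{ for all }y\}.
\]
The number $\theta_t$ is unique and additive in $t$. We have shown that $(z-z')/q\in\Gc$ for almost all pairs $z>0>z'$.

Take any positive $t\in\Gc$. Integration gives $\varphi(y+\theta_t)-\varphi(\theta_t)=\varphi(y)+ty$. The distribution of $Z_1+t$ is thus an exponential tilt of $\xi$, and has the same null sets. Consequently, for almost all pairs $z>0>z'$, both $(z-z')/q$ and $(z+t-z')/q$ lie in $\Gc$. Therefore $t/q\in\Gc$. By iteration, $\varphi'(j\theta_t/q^k)=jt/q^k$ for all integers $j$ and all $k\ge0$. So $\varphi'$ is linear on a dense set, hence on $\Rb$, and $\xi$ is Gaussian.

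\emph{Part 2.} Choose numbers $y_j\in(-1,1)$, $j\ge2$, that are linearly independent over $\mathbb Q$ and satisfy $y_j-(-1)^j\to0$. Give $y_j$ the probability $p_j=C/(j\ln^3j)$, where $C$ normalizes. The entropy is finite, so Corollary \ref{cor:erm} gives the last assertion.

The mean $\mu$ lies in $(-1,1)$. Center the atoms by putting $z_j=y_j-\mu$. There is a $c_0>0$ such that $(-1)^jz_j\ge c_0$ for all large $j$. By linear independence, the value of $W$ determines the multiset of samples.

Let $j\ge n$ be even and $k\ge n$ be odd, with $n$ large, and consider the pair $(z_j,z_k)$. Let $E$ be the event that neither atom occurs among $Z_2,\ldots,Z_n$, so that $\Pb(E^c)\le2C/\ln^3n$. On $E$ we have $\eta(z_j/n+R)=1$ and $\eta(z_k/n+R)=0$. Using $\kl(1\|\psi(y))\ge y_-$, $\kl(0\|\psi(y))\ge y_+$, and $\kl\ge0$, we get
\[
\kappa(z_j,z_k)\ge\inf_x\Eb\Big[\mathbf 1_E\Big\{\Big(x-\frac{z_j}n-R\Big)_++\Big(R+\frac{z_k}n-x\Big)_+\Big\}\Big]\ge\inf_x\Eb[\mathbf 1_E|R-x|]-\frac2n.
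\]
In the central limit theorem the distribution functions converge uniformly, so
\[
\sup_x\Pb\Big(|R-x|\le\frac{\sigma}{2\sqrt n}\Big)\longrightarrow\Pb\Big(|\mathcal N(0,1)|\le\frac12\Big)<0.4.
\]
For large $n$ we also have $\Pb(E^c)\le0.1$. Hence $\kappa(z_j,z_k)\ge\sigma/(4\sqrt n)-2/n\geq\sigma/(5\sqrt n)$, uniformly over these pairs. The even indices $j\ge n$ have total probability of order $1/\ln^2n$, and so do the odd ones. Substitution in \eqref{eq:pairs} completes the proof.
\end{proof}

\rem For the distribution in part 2, \eqref{eq:explicit} shows that $2\ln n$ nats of side information already reduce the bound from at least $n^{-1/2-o(1)}$ to $2\sigma^2/n+O(n^{-3}\ln n)$.

\section{Extension: Algorithms with Infinite Mutual Information}\label{sec:ext}

Some empirical risk minimizers have $I(W;Z_i)=\infty$. An example is the median of an odd number of continuous samples, which equals $Z_i$ with positive probability. We treat such algorithms by quantizing the output.

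Fix a compatible metric and a dense sequence $x_1,x_2,\ldots$ in $\Wc$. Among the points $x_j$ with $j\le k$ and $a(x_j)\le a(w)+a(x_1)+1$, let $[w]_k$ be the first one nearest to $w$. The point $x_1$ always qualifies, and $[w]_k\to w$ by the continuity of $a$. Let $\overline B^*_{i,k}$ be the optimized bound for the output $[W]_k$. It is finite, since $I([W]_k;Z_i)\le\ln k$.

\begin{theorem}\label{thm:ext}
For every algorithm satisfying the standing assumption,
\[
g_i\le\liminf_{k\to\infty}\overline B^*_{i,k}\le\limsup_{k\to\infty}\overline B^*_{i,k}\le g_i+\Delta_i.
\]
Thus $\gen(\xi,P_{W|Z_{[n]}})\le\frac1n\sum_i\liminf_k\overline B^*_{i,k}$. This bound is at most $\frac1n\sum_i\overline B_i^*$, and it holds with equality for every regularized empirical risk minimizer.
\end{theorem}
\begin{proof}
By \eqref{eq:env} and dominated convergence, $\overline B^*_{i,k}\ge\Eb[F([W]_k,Z_i)]\to g_i$.

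Given $\delta>0$, Lemma \ref{lem:finite} and \eqref{eq:V} provide a finite-valued $T$ and $u(w,t)=a(w)+s_t(w)$, with $s_t$ bounded and continuous, such that $V(T,u)\le g_i+\Delta_i+\delta$. The same $T$ is side information for the output $[W]_k$. Letting $\lambda\to\infty$ in \eqref{eq:cold} gives
\[
\overline B^*_{i,k}\le\Eb[u([W]_k,T)+u^F(Z_i,T)].
\]
The right side tends to $V(T,u)$ by dominated convergence, and $\delta$ is arbitrary. The remaining statements follow from part 2 of Theorem \ref{thm:main} and from $\Delta_i=0$ under \eqref{eq:erm}.
\end{proof}

\section{Conclusion}\label{sec:con}

With independent side information, the optimized individual-sample KL bound exceeds the true generalization error by exactly the average optimization gap. This extends the exact tightness found in \cite{zhou} from the quadratic Gaussian problem to regularized empirical risk minimization in general. Without side information, exact tightness for the scalar sample mean with $n\geq3$ characterizes the Gaussian distribution.

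The formula \eqref{eq:value} concerns the form of the bound in which $\lambda$ is chosen outside the expectation. For the smaller quantity $\inf_{T,Q}B_i(T,Q)$, under finite information, we have shown only that it lies between $g_i$ and $g_i+\Delta_i$. Its exact value when $\Delta_i>0$ remains open.

\appendix

\section{Proof of Lemma \ref{lem:finite}}\label{app:finite}

Put $\tilde F(w,z)=F(w,z)-a(w)\le b(z)$. Fix a compatible metric and a countable dense subset of $\Wc$. Let $s_1=0$, and let $s_2,s_3,\ldots$ enumerate the functions
\begin{align}
w\mapsto\min\Big\{M,\ \min_{j\le J}\big(q_j+m\dist(w,x_j)\big)\Big\},\label{eq:cones}
\end{align}
where $M,m,J$ are positive integers, the $q_j$ are rational, and the $x_j$ lie in the dense subset. For a bounded continuous $s$, put $H_s(z)=\sup_w\{\tilde F(w,z)-s(w)\}$. This function is Borel, and it is $\xi$-integrable by \eqref{eq:env}.

\medskip\noindent\emph{Claim.} Let $\nu$ be a distribution on $\Wc$. Let $s\in L^1(\nu)$ and $h\in L^1(\xi)$ take values in $(-\infty,\infty]$ and satisfy $\tilde F(w,z)\le s(w)+h(z)$ for all $w,z$. Then
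\[
\inf_k\Big\{\int s_k\,\dm\nu+\int H_{s_k}\dm\xi\Big\}\le\int s\,\dm\nu+\int h\,\dm\xi.
\]

To prove the claim, clip $s$ to $[-M,M]$ and replace $h$ by $\max(h,b-M)$. This preserves $\tilde F\le s+h$, and the two integrals converge to their original values as $M\to\infty$. We may therefore assume that $|s|\le M$ and $h\ge b-M$ for an integer $M$.

Let $\epsilon>0$. By Lusin's theorem, $s$ is continuous on a nonempty compact set $\Kc$ with $\nu(\Kc^c)\le\epsilon/(2M)$. For each $m$, choose a finite $m^{-2}$-net $\{y_j\}\subset\Kc$ of $\Kc$. Choose $x_j$ in the dense subset within distance $m^{-2}$ of $y_j$, and rationals $q_j\in[s(y_j),s(y_j)+1/m]$. Let $s^{(m)}$ be the resulting function \eqref{eq:cones}. Then $|s^{(m)}|\le M$, and $\limsup_ms^{(m)}\le s$ on $\Kc$. Hence
\[
\limsup_m\int s^{(m)}\dm\nu\le\int s\,\dm\nu+\epsilon.
\]

Next fix $z$. If $s^{(m)}(w)=M$, then $\tilde F(w,z)-s^{(m)}(w)\le b(z)-M\le h(z)$. Otherwise, some $j$ satisfies $s^{(m)}(w)\ge s(y_j)$ and $\dist(w,y_j)\le(2M+1)/m$, and then
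\[
\tilde F(w,z)-s^{(m)}(w)\le h(z)+\tilde F(w,z)-\tilde F(y_j,z).
\]
The last difference tends to zero uniformly over such pairs, because $\tilde F(\cdot,z)$ is continuous and $\Kc$ is compact. Thus $\limsup_mH_{s^{(m)}}\le h$ pointwise. Since $H_{s^{(m)}}\le b+M$, Fatou's lemma gives $\limsup_m\int H_{s^{(m)}}\dm\xi\le\int h\,\dm\xi$. The claim follows.

\medskip
Now put $\nu_t=P_{W|T=t}$ and $v(t)=\Eb[u(W,T)+u^F(Z_i,T)\,|\,T=t]$. For almost every $t$, both $v(t)$ and $\int a\,\dm\nu_t$ are finite, and $Z_i$ has conditional distribution $\xi$. For such a $t$, there are $w_0$ and $z_0$ with $u(w_0,t)$ and $u^F(z_0,t)$ finite. The inequalities
\[
u(w,t)\ge F(w,z_0)-u^F(z_0,t),\qquad u^F(z,t)\ge F(w_0,z)-u(w_0,t)
\]
show that both functions have integrable negative parts. As $v(t)<\infty$, they are integrable under $\nu_t$ and $\xi$, respectively. The claim with $s=u(\cdot,t)-a$ and $h=u^F(\cdot,t)$ gives
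\[
\inf_kv_k(t)\le v(t),\qquad\text{where } v_k(t)=\int(a+s_k)\,\dm\nu_t+\int H_{s_k}\dm\xi.
\]
Since $v_1(T)$ is integrable, monotone convergence provides a $K$ with $\Eb[\min_{k\le K}v_k(T)]\le V(T,u)+\delta$. Let $T'$ be the first minimizing index. Because $T$ is independent of $Z_i$, we have $V(T',u')=\Eb[v_{T'}(T)]$, which proves the lemma. \qed

\section{Proof of Part 3 of Theorem \ref{thm:main}}\label{app:zero}

Suppose that $\Delta_i=0$, and choose regularizers $(T_m,r_m)$ for which the expectation in \eqref{eq:gap} is $\epsilon_m\to0$. For each $m$, let $(X_k,Y_k)_{k\ge0}$ be conditionally i.i.d.\ given $T_m$, with conditional distribution $P_{W,Z_i|T_m}$. This sequence has three properties: it is exchangeable, each pair has distribution $P_{W,Z_i}$, and $Y_0$ is independent of $(X_k,Y_k)_{k\ge1}$.

For a permutation $\pi$ of $\{0,\ldots,J\}$, put
\[
S_\pi=\sum_{k=0}^J\big[\ell(X_k,Y_k)-\ell(X_{\pi(k)},Y_k)\big].
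\]
Adding $r_m(X_k,T_m)-r_m(X_{\pi(k)},T_m)$ to the $k$-th term does not change the sum. Each term is then at most the integrand of \eqref{eq:gap} at $(X_k,Y_k,T_m)$. Hence $\Eb[(S_\pi)_+]\le(J+1)\epsilon_m$.

The distributions of these sequences are tight in the product space, since the distribution of each pair is fixed. Pass to a weak limit along a subsequence. The three properties persist. As $(S_\pi)_+$ is continuous and nonnegative, the limit satisfies $S_\pi\le0$ almost surely, simultaneously for all $J$ and $\pi$.

In the limit, identify $(W,Z_i)$ with $(X_0,Y_0)$, and take $T=(X_k,Y_k)_{k\ge1}$. We use the Rockafellar--R\"uschendorf construction of a potential from a cyclically monotone set; see \cite[Theorem 5.10]{villani}. Define
\[
r(w,T)=\sup\sum_{j=1}^p\big[\ell(X_{k_j},Y_{k_j})-\ell(X_{k_{j+1}},Y_{k_j})\big].
\]
The supremum is over $p\ge1$ and indices $k_1=1$, $k_2,\ldots,k_p\ge1$, and $X_{k_{p+1}}$ is read as $w$. As a countable supremum of continuous functions, $r$ is Borel, greater than $-\infty$, and lower semicontinuous in $w$. A closed walk splits into cycles, so the inequalities $S_\pi\le0$ give $r(X_1,T)\le0$. Appending an index $k\ge1$ to a walk gives
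\begin{align}
\ell(w,Y_k)+r(w,T)\ge\ell(X_k,Y_k)+r(X_k,T)\qquad\text{for all }w.\label{eq:min}
\end{align}

For each set in a countable base of $\Wc\times\Zc$, the events that the $k$-th pair is the only pair in that set, $k\geq0$, are disjoint and equally likely. They are therefore null. It follows that $(X_0,Y_0)$ lies almost surely in the closure of $\{(X_k,Y_k):k\ge1\}$. By continuity of $\ell$ and lower semicontinuity of $r$, \eqref{eq:min} extends to $k=0$. Taking $w=X_1$ shows that $r(X_0,T)<\infty$. Thus $(T,r)$ is a regularizer for which $W$ is an exact minimizer. \qed

\end{document}
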